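# Feasible Methods for Decomposable Nonconvex Optimization: Two Shared Constraints Can Force Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inner convex approximation methods, such as the NOVA algorithm of Scutari, Facchinei, Lampariello, and Song, move along feasible segments. When $I$ agents are coupled by a few separable constraints, each iteration decomposes across the agents. We ask whether the *number* of iterations can also scale well. We consider linear objectives and agents with boundedly many variables in boxes. A parameter $\kappa$ bounds the box sizes, the derivatives, and the inverse of the Mangasarian–Fromovitz margin.

With one shared constraint, any two points in a connected component of the feasible set are joined by $\mathrm{poly}(I,\kappa)$ feasible segments. With two, one of them linear, we construct instances with $\kappa=O(I^2)$ and a unique stationary point on which, from a specified start, every inner method needs $3^{I-1}$ iterations to close 1% of the optimality gap. With three, we give explicit instances on which an exponentially small stationarity residual takes exponentially many iterations. We also show, for three shared constraints, that approximating any stationary point in the component of the start is PSPACE-hard.

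## I. Introduction

Many resource allocation problems involve $I$ agents who interact only through $m$ shared constraints:

$$
\begin{array}{ll}\min\limits_{\mathbf x} & U(\mathbf x)\\ \text{s.t.} & \left.\begin{array}{l} g_j(\mathbf x)\triangleq\sum_{i=1}^I g_j^i(\mathbf x_i)\le0,\ \ j=1,\dots,m\\ \mathbf x\in\mathcal K\triangleq\mathcal K_1\times\dots\times\mathcal K_I\end{array}\right\}\triangleq\mathcal X .\end{array}\tag{$\mathcal P$}
$$

The $g_j^i$ are smooth and possibly nonconvex. The NOVA algorithm [1] replaces $\mathcal X$ at each iteration by a convex subset containing the current point. It keeps all iterates feasible and allows wide freedom in the surrogate functions and step-sizes. With separable surrogates, its subproblems decompose through a dual problem of dimension $m$, so each iteration is scalable in $I$ [1, Sec. IV-A]. The convergence theory of [1] is asymptotic. It leaves open whether good surrogates can make the whole run short when $m$ is small.

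Existing results on the limits of such methods include: 1) oracle and communication lower bounds [2]–[4]; 2) slow examples for particular surrogate schemes [5]; 3) unconstrained functions with long descent paths [6]; and 4) hardness results for discrete reconfiguration [7]. The first group restricts the information available to the method, the second fixes the surrogates, and the third requires monotonicity. The fourth does not address smooth, regular problems. Sec. III-B gives a closer comparison.

In this paper we study the cost of feasibility alone. For linear objectives and agents of bounded dimension, with conditioning $\kappa$ as in Assumption 1 below, we prove the following:

i) If $m=1$, any two points in the same component of $\mathcal X$ are joined by $\mathrm{poly}(I,\kappa)$ feasible segments.

ii) One additional *linear* shared constraint raises the worst case to $\kappa^{\Theta(I)}$, for $\kappa$ at least a constant times $I^4$. The lower bound holds on problems whose only stationary point is the global minimizer.

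iii) With one nonconvex and two linear shared constraints, the agents can be made to execute a program. Approximating a stationary limit point of an inner method is then PSPACE-hard, whichever surrogates it uses.

Sec. II introduces the setting and the main idea. Sec. III states the results, Sec. IV constructs the instances, and Sec. V concludes. The proofs are in the Appendix.

## II. Technical Preliminaries and Main Idea

Write $\ell_j(\mathbf y;\mathbf x)\triangleq g_j(\mathbf x)+\nabla g_j(\mathbf x)^T(\mathbf y-\mathbf x)$.

**Assumption 1.** For given $d\ge1$ and $\kappa\ge1$:

A1) each $\mathcal K_i$ is a compact box of dimension at most $d$, with sides at most $\kappa$;

A2) each $\nabla g_j^i$ is bounded by $\kappa$ and is $\kappa$-Lipschitz on $\mathcal K_i$;

A3) $U$ is linear, with coefficients in $[-1,1]$;

A4) for every $\mathbf x\in\mathcal X$ there is $\mathbf y\in\mathcal K$ with $\ell_j(\mathbf y;\mathbf x)\le-1/\kappa$ for all $j$.

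By A2, the separable surrogates of [1, Example 1],

$$\tilde g_j(\mathbf y;\mathbf x)\triangleq\ell_j(\mathbf y;\mathbf x)+\tfrac\kappa2\|\mathbf y-\mathbf x\|^2,$$

majorize the $g_j$. Hence $\mathcal X(\mathbf x)\triangleq\{\mathbf y\in\mathcal K:\tilde g_j(\mathbf y;\mathbf x)\le0\ \forall j\}$ is a convex subset of $\mathcal X$, and it contains $\mathbf x$ whenever $\mathbf x\in\mathcal X$. Our lower bounds allow arbitrary convex subsets.

**Definition 1.** An *inner method* is any procedure whose consecutive iterates lie in a common convex subset of $\mathcal X$. The *link distance* $\mathrm{lk}(\mathbf x,\mathbf x')$ is the least number of segments in a polygonal path from $\mathbf x$ to $\mathbf x'$ within $\mathcal X$.

An inner method needs at least $\mathrm{lk}(\mathbf x^0,\mathbf x)$ iterations to go from $\mathbf x^0$ to $\mathbf x$. Every version of NOVA is an inner method, as are the schemes of [8], [9].

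Both constructions rest on the identity

$$\sum_{k=1}^n\|y_k\|^2-n\|y_0\|^2=\sum_{k=1}^n\|y_k-y_0\|^2+2y_0^T\sum_{k=1}^n(y_k-y_0).\tag{1}$$

The left side is separable. If $y_0\in\mathbb R^r_+$, the $r$ linear constraints $\sum_k(y_k-y_0)\ge0$ make the last term nonnegative. Thus $r+1$ shared constraints can force any number of agents to nearly agree on an $r$-dimensional signal. For $r=1$ the signal will be the common altitude of a team of mountain climbers. For $r=2$ it will carry a clock and one bit of data.

### A. Regularity conditions

Condition A4 is a quantitative Mangasarian–Fromovitz constraint qualification. It implies that all feasible points are regular, which is Assumption 5 of [1]. In particular, local minimizers are stationary (KKT) points. We measure stationarity by

$$\chi(\mathbf x)\triangleq\max\{U(\mathbf x)-U(\mathbf y):\mathbf y\in\mathcal K,\ \ell_j(\mathbf y;\mathbf x)\le0\ \forall j\}.$$

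By linear programming duality, $\mathbf x\in\mathcal X$ is stationary if and only if $\chi(\mathbf x)=0$.

## III. Main Results

We begin with the upper bounds.

**Theorem 2.** Under Assumption 1, let $N\triangleq(18d^2I^2\kappa^8)^d$, and let $\mathbf x,\mathbf x'$ lie in the same connected component of $\mathcal X$.

(a) For every $m$, $\mathrm{lk}(\mathbf x,\mathbf x')\le N^I+1$.

(b) If $m=1$, then $\mathrm{lk}(\mathbf x,\mathbf x')\le 2IN^2+2$.

Part (a) comes from counting grid points. Two shared constraints already attain it, up to a constant factor in the exponent.

**Theorem 3.** For every $I\ge2$ and odd $D\ge3$, there are an instance of $\mathcal P$ and a point $\mathbf x^0\in\mathcal X$ such that the following hold.

(a) $m=2$, $g_2$ is linear, and Assumption 1 holds with $d=2$ and $\kappa=O(I^2D^4)$.

(b) $\mathcal X$ is connected, and the global minimizer $\mathbf x^\star$ is the only stationary point.

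(c) $U(\mathbf x^0)-U(\mathbf x^\star)\ge10^{-3}$. If $\mathbf x\in\mathcal X$ closes at least 1% of this gap, then $\mathrm{lk}(\mathbf x^0,\mathbf x)\ge D^{I-1}$, and every continuous path in $\mathcal X$ from $\mathbf x^0$ to $\mathbf x$ has length at least $D^{I-1}$.

A third shared constraint gives explicit data, an explicit accuracy, and computational hardness.

**Theorem 4.** Consider instances with $m=3$ and $g_2,g_3$ linear that satisfy Assumption 1 with $d=4$.

(a) There is an absolute constant $C_0$ with the following property. For every $I\ge5$ there are such an instance with $\kappa=O(I^{5/2})$ and a point $\mathbf x^0\in\mathcal X$ for which

$$\mathbf x\in\mathcal X,\quad\chi(\mathbf x)\le2^{-C_0I}\quad\Longrightarrow\quad\mathrm{lk}(\mathbf x^0,\mathbf x)\ge2^{I-1}.$$

(b) Given formulas for such an instance and a point $\mathbf x^0\in\mathcal X$, it is PSPACE-hard to compute a point within distance $1/4$ of some stationary point in the component of $\mathbf x^0$. This holds with $\kappa$ polynomial in the input length.

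*Proof of Theorems 2–4.* See Appendices B–D. ∎

### A. Discussions on Theorems 2–4

*1) On the threshold.* Fix $d\ge2$, and let $\kappa$ be at least a large constant times $I^4$. Then Theorem 3 applies with some $D\ge\kappa^{1/8}$, and further constraints $g_j\equiv-1$ can be added freely. With Theorem 2, this shows that the largest finite link distance under Assumption 1 is

$$\kappa^{O(1)}\ \text{ for } m=1,\qquad\kappa^{\Theta(I)}\ \text{ for every } m\ge2 .$$

Theorem 2(b) says that feasibility alone is no obstacle when $m=1$. Its paths need not decrease $U$, so it does not bound the iteration count of NOVA.

*2) On the methods covered.* On the instances of Theorem 3, NOVA with a constant step-size converges to the global minimizer [1, Theorem 2(b)]. No choice of surrogates or step-sizes avoids the lower bound, even if the choice is centralized, nonmonotone, and made with full knowledge of the problem. Slack variables do not help, because a feasible segment in a lifted space projects to a feasible segment. The length bound also covers searches along feasible arcs of polynomial length.

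*3) On methods that may jump.* For fixed $m$ and $d$, standard dynamic programming over discretized partial sums of the $g_j^i$ finds a feasible $\varepsilon$-optimal point with $\mathrm{poly}(I,\kappa,1/\varepsilon)$ operations and evaluations. Condition A4 absorbs the rounding errors. The exponential cost therefore comes from having to move inside $\mathcal X$.

*4) On accuracy.* Theorem 3(b) concerns exact stationarity. Its instance contains a very small term obtained by an extension argument, and points with small positive residual occur along the way. Theorem 4 uses no such term and quantifies the residual, but it does not claim uniqueness. Neither result conflicts with bounds polynomial in $1/\varepsilon$ for $\varepsilon$-stationarity, such as [10].

### B. Related works

*–Long paths.* The closest continuous result we know is due to Jarre [6]. For a variant of Nesterov's Chebyshev–Rosenbrock function, which has a single stationary point, he showed that polygonal descent paths need exponentially many segments. Our use of Chebyshev oscillations follows that example. There, $n$ variables are linked by $n-1$ coupling terms, and the obstruction is monotonicity. Here all interaction passes through two sums, and the obstruction is a regular feasible set. The equal-altitude picture is the classical mountain climbing problem [11]. Forcing equality through a sum and a sum of squares, as in (1), is an old device, familiar from Behrend's construction [12].

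*–Reconfiguration.* Cardinal et al. [7] proved that connectivity of hypercube vertices under a constant number of linear inequalities is PSPACE-complete. This is the closest discrete counterpart of Theorem 4(b). In our setting all agents may move at once and continuously, regularity must hold everywhere, and no stationary point may occur before the computation ends.

*–Computation by continuous motion.* Overwriting a bit by modulating a double well goes back to Landauer [13]. The observation that backward moves cannot change the outcome of a deterministic computation is from [14]. PSPACE-hardness of an optimization method's output is known for Dantzig's simplex rule [15], also through iterated circuits. Theorem 4(b) does not depend on any rule for choosing steps.

## IV. Hard Instances

Fix a nondecreasing, piecewise polynomial $C^3$ function $\rho$ with rational data, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Both instances have $n=I-1$ ordinary agents and one coordinator. All other notation is local to each construction.

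### A. Two shared constraints

Let $R=n+3$, $M=(n+2)D^2$, and $\delta=10^{-3}$. With $T_D$ the Chebyshev polynomial of degree $D$, define

$$f_k(s)\triangleq k\,T_D(\xi_ks),\qquad s\in[-1,1],\quad k=1,\dots,n,$$

where $\xi_k>1$ is chosen so that $f_k(1)=n+2$. We use three properties.

F1) $|f_k|\le n+2$, $|f_k'|\le M$, and $|f_k''|\le MD^2$, by Markov's inequality.

F2) $(f_k')^2\ge D^2|k^2-f_k^2|$. This follows from $(1-x^2)T_D'(x)^2=D^2(1-T_D(x)^2)$ and $|1-\xi_k^2s^2|\le\xi_k^2$.

F3) On $[-1/\xi_k,1/\xi_k]$, $f_k$ makes $D$ monotone sweeps between $-k$ and $k$. It is below $-k$ to the left of this interval and above $k$ to the right, with $f_k'>0$ on both sides. Its critical values are $\pm k$.

The configurations in which all climbers have the same altitude form the set

$$Z\triangleq\{(\mathbf s,a)\in[-1,1]^n\times[-n-1,n+1]:f_k(s_k)=a\ \forall k\}.$$

Its defining equations are preserved by the vector field

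$$\dot a=\prod_jf_j'(s_j),\qquad\dot s_k=\prod_{j\ne k}f_j'(s_j).\tag{2}$$

Set $\beta_k\triangleq\frac\delta8(M+1)^{k-n}$, so that $\sum_k\beta_k\le\delta/4$, and

$$\beta(\mathbf s)\triangleq\sum_k\beta_ks_k,\qquad\phi(a)\triangleq\delta\rho(2a-2n-1),\qquad\pi(\mathbf s,a)\triangleq(a,\beta(\mathbf s)-\phi(a)).$$

Lemma 6 provides a function $\Psi(a,b)$ such that $\Psi\circ\pi$ decreases along $Z$.

Agent $k$ controls $(s_k,h_k)\in[-1,1]\times[-n-2,n+2]$. The coordinator controls $(a,b)\in[-n-1,n+1]\times[-2\delta,\delta]$. For a small $\eta>0$, the instance is

$$
\begin{aligned}
U&=b-\beta(\mathbf s),\\
g_1&=\sum_k\big[(f_k(s_k)-h_k)^2+(h_k+R)^2+\beta_ks_k\big]-n(a+R)^2-\phi(a)+\eta\Psi(a,b)-b,\\
g_2&=na-\sum_kh_k.
\end{aligned}\tag{3}
$$

The constraints confine the agents to a tube around $Z$. The term $\eta\Psi$ removes stationary points along the tube, and $\phi$ places almost all the decrease of $U$ at its far end.

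### B. Three shared constraints

*The machine.* There is one bus bit $c$, and agent $k$ has private bits $z_k,s_k$. An *assignment* owned by $k$ overwrites one of $c,z_k,s_k$, called the target $q$, with a Boolean function $h$ of the other two. For $4\le p\le n$, the machine cyclically executes:

1. a possibly empty *payload* of assignments owned by agents $k>p$;
2. $c\leftarrow1$;
3. for $k=1,\dots,p$: $\ s_k\leftarrow z_k\oplus c$; $\ c\leftarrow s_k(1-z_k)$; $\ z_k\leftarrow s_k$;
4. the *test*: stop if $c=1$.

Agent 1 owns items 2 and 4. Items 2–3 decrement the counter $\sum_{k\le p}2^{k-1}z_k$ modulo $2^p$, and they leave $c=1$ exactly when the counter was zero. Hence the machine stops from every configuration. Started at the beginning of the cycle with counter $2^p-1$, it stops in pass $2^p$.

Number the instructions $t=0,\dots,S-1$. Let $k_t$ be their owners, with $k_S=k_0$. Put $e_t=1$ for assignments. For the test put $e_t=0$, $q=c$, and $h=0$.

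We next define potentials $\alpha_t(c)$ and $v_{t,k}(z_k,s_k)$. Except as listed below, $v_{t,k}=2^{k-1}z_k$ for $k\le p$, and $v_{t,k}=0$ for $k>p$.

| Instruction $t$ | $\alpha_t$ | Exceptional $v_{t,k}$ |
|---|---|---|
| payload, or $c\leftarrow1$ | $-1$ | none |
| $s_k\leftarrow z_k\oplus c$ | $-2^{k-1}c$ | none |
| $c\leftarrow s_k(1-z_k)$ | $0$ | $2^{k-1}s_k(2z_k-1)$ |
| $z_k\leftarrow s_k$ | $-2^kc$ | $2^{k-1}s_k$ |
| test | $-2^pc$ | none |
| $t=S$ | $0$ | none |

Direct substitution gives the following.

V1) $v_{t+1,k}=v_{t,k}$ for $k\ne k_t$.

V2) The value of $\alpha_t+v_{t,k_t}$ before an assignment equals that of $\alpha_{t+1}+v_{t+1,k_t}$ after it. In particular, it does not depend on the target. The equality also holds for the test when $c=0$.

V3) $\alpha_S=\alpha_0+1$ and $v_{S,k}=v_{0,k}$.

*The functions.* Let $T=5S\ge70$. Introduce a clock $\theta\in\mathbb R/T\mathbb Z$ and a real bus value $c$ as polar coordinates in the plane:

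$$y=(T,T)+\Big(\frac T{2\pi}+c\Big)\Big(\cos\frac{2\pi\theta}T,\ \sin\frac{2\pi\theta}T\Big).$$

For $|c|\le5$, this map and its local inverses have derivatives of orders one to three bounded by absolute constants.

All bits now become real variables. We extend $h,\alpha_t,v_{t,k}$ multilinearly and evaluate them at $\rho(c),\rho(z_k),\rho(s_k)$. Let $W(x)=x^2(1-x)^2$ and $W_0=W\cdot1_{[0,1]}$.

In *stage* $t$, that is, for $\theta\in[5t,5t+5]$, put $r_i=\rho(\theta-5t-i+1)$ for $i=1,\dots,5$, and

$$
\begin{aligned}
o_k&=(1-r_5)1_{k=k_t}+r_51_{k=k_{t+1}},\\
F_k&=W(z_k)+W(s_k)+o_kW(c)+1_{k=k_t}\big[(r_2-r_4)(q-h)^2-e_t(r_1-r_3)W_0(q)\big],\\
u_k&=T\big[(1-r_3)v_{t,k}+r_3v_{t+1,k}\big]+o_k\big\{T[(1-r_3)\alpha_t+r_3\alpha_{t+1}]-\theta\big\}.
\end{aligned}
$$

The five ramps successively unlock the target, pull it to $h$, lock it, release the pull, and hand the bus to the next owner. We have $F_k\ge0$, because $r_1\ge\dots\ge r_5$ and $o_{k_t}=1$ whenever $r_1\ne r_3$.

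The formulas of consecutive stages agree within distance $1/4$ of their common endpoint. At $\theta=T$ this uses V3. To extend the functions to all $y$, replace $F_k$ by $\omega F_k+1-\omega$ and $u_k$ by $\omega u_k$, where $\omega=1-\rho(|c|-3)$.

*The instance.* Let $Y=[1,2T]^2$. Agent $k$ controls $(y_k,z_k,s_k)\in Y\times[-1,2]^2$ and evaluates $F_k,u_k$ at its own $y_k$. The coordinator controls $(y_0,b)\in Y\times[-\delta,\delta]$. With $\bar y=\frac1n\sum_{k=1}^ny_k$, set

$$U=b,\qquad g_1=\sum_{k=1}^n\big[F_k+\eta u_k+\|y_k\|^2\big]-n\|y_0\|^2-b,\qquad(g_2,g_3)=y_0-\bar y.\tag{4}$$

Here $\eta=\varepsilon_0A^{-3}$ with $A=nT2^p$. The numbers $\delta$ and $\varepsilon_0$ are small rational absolute constants, fixed in that order.

## V. Conclusions

The decomposition of [1] makes each iteration of a feasible method scalable in the number of agents. Under Assumption 1, no choice of surrogates does the same for the worst-case number of iterations needed to approach the solution, once two constraints are shared. For agents of bounded dimension, two is the least number of shared constraints for which feasibility alone has this effect. We do not know whether the explicit data and the PSPACE-hardness of Theorem 4 can also be achieved with two shared constraints.

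## Appendix

### A. Intermediate results

The first lemma discretizes $\mathcal X$. Let $\mu=1/(8dI\kappa^5)$. Divide each side of $\mathcal K$ evenly into the fewest pieces of length at most $\mu/(2dI\kappa^2)$. Each $\mathcal K_i$ then has at most $N$ grid points.

Call a grid point of $\mathcal K$ *deep* if all $g_j\le-\mu$ there. Let $\mathcal G$ be the graph on deep points whose edges are single grid steps in one coordinate. For $\mathbf x\in\mathcal X$, let

$$\mathcal B(\mathbf x)=\{\mathbf y\in\mathcal K:\tilde g_j(\mathbf y;\mathbf x)<-2\mu\ \forall j\},$$

and let $\mathcal C(\mathbf x)$ be the set of corners of the closed grid cells meeting $\mathcal B(\mathbf x)$.

**Lemma 5.** Under Assumption 1:

(i) $\mathcal C(\mathbf x)$ is a nonempty subset of $\mathcal X(\mathbf x)$ and lies in one component of $\mathcal G$;

(ii) $\mathcal C(\mathbf x)\cap\mathcal C(\mathbf x')\neq\emptyset$ for all $\mathbf x'\in\mathcal X$ near $\mathbf x$;

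(iii) if $\mathbf z\mathbf z'$ is an edge of $\mathcal G$, then $\mathbf z'\in\mathcal X(\mathbf z)$;

(iv) every component of $\mathcal X$ contains a stationary point.

*Proof.* Take $\mathbf y$ from A4 and $\tau=1/(dI\kappa^4)$. Then

$$\tilde g_j(\mathbf x+\tau(\mathbf y-\mathbf x);\mathbf x)\le-\tau/\kappa+\tau^2dI\kappa^3/2=-4\mu,$$

so $\mathcal B(\mathbf x)\ne\emptyset$. The partial derivatives of $\tilde g_j(\cdot\,;\mathbf x)$ are bounded by $2\kappa^2$, so this function varies by at most $\mu$ on a cell. This proves (iii). It also shows that the points of $\mathcal C(\mathbf x)$ are deep and belong to $\mathcal X(\mathbf x)$.

Since $\mathcal B(\mathbf x)$ is convex, the cells meeting it have a connected union. Intersecting cells share a corner, and (i) follows. By continuity, a given point of $\mathcal B(\mathbf x)$ belongs to $\mathcal B(\mathbf x')$ for $\mathbf x'$ near $\mathbf x$, which gives (ii).

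By (i) and (ii), the components of $\mathcal X$ are relatively open. A minimizer of $U$ over a component is therefore a local minimizer, which proves (iv). ∎

The next lemma concerns the construction of Sec. IV-A.

**Lemma 6.** There is a $C^3$ function $\Psi$ on $[-n-1,n+1]\times\mathbb R$ such that $\Psi(n+1,\cdot)$ is constant and the derivative of $\Psi\circ\pi$ along (2) equals $-1$ on $Z$.

*Proof.* We first show that $Z$ is connected. Let $Z_k(J)$ be the analogue of $Z$ for climbers $1,\dots,k$ and altitudes in a compact interval $J$, where $[-k-\frac12,k+\frac12]\subseteq J\subseteq[-n-1,n+1]$. The set $Z_0(J)=J$ is connected.

For $k\ge1$, the critical points of $f_k$ cut the interval $f_k^{-1}(J)$ into $D$ pieces. Each piece is mapped homeomorphically onto an interval $J'\supseteq[-k,k]$. The part of $Z_k(J)$ above that piece is homeomorphic to $Z_{k-1}(J')$, and consecutive parts intersect. Connectedness follows by induction.

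Different $f_k$ have different critical values, so at most one $f_k'$ vanishes at any point of $Z$. Hence the defining equations have full rank, and (2) is a nonvanishing tangent field. Moreover $\dot a>0$ when $|a|>n$. Thus $Z$ is a smooth compact arc, traversed by (2) from altitude $-n-1$ to altitude $n+1$. Let $\tau:Z\to\mathbb R$ be the flow time.

Next we show that $\pi$ embeds $Z$. If $\dot a=0$, exactly one $\dot s_k$ is nonzero, so $\dot\beta\ne0$. Hence $\pi$ is an immersion.

For injectivity, let $(\mathbf s,a)\ne(\mathbf s',a)$ be points of $Z$, and let $k$ be the largest index at which they differ. If it is the only such index, then $\beta(\mathbf s)\neq\beta(\mathbf s')$. Otherwise $|a|\le k-1$ by F3. Between $s_k$ and $s_k'$ lies a critical point with value $\pm k$, so $|s_k-s_k'|\ge2/M$. Since $\sum_{j<k}\beta_j<\beta_k/M$, again $\beta(\mathbf s)\ne\beta(\mathbf s')$.

The function $-\tau\circ\pi^{-1}$ on the embedded compact $C^3$ arc $\pi(Z)$ therefore extends to a $C^3$ function $\Psi_0$ on the plane. For $a>n$, the arc $Z$ is a graph over $a$, so $\tau=\tau(a)$ there. Take $\Psi=(1-\phi/\delta)\Psi_0-(\phi/\delta)\tau(a)$. ∎

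The last two lemmas concern Sec. IV-B. Write $\xi=(y_k,z_k,s_k)_{k=1}^n$ and

$$Q=\sum_k\|y_k-\bar y\|^2,\qquad F=Q+\sum_kF_k,\qquad u=\sum_ku_k,\qquad\Phi=F+\eta u.$$

The letter $C$ denotes absolute constants independent of $\delta$ and $\varepsilon_0$. The function $u$ and its first two derivatives are bounded by $CA$.

Let $(\theta_k,c_k)$ and $(\bar\theta,\bar c)$ be the coordinates of $y_k$ and $\bar y$. We say that $\xi$ is in *phase* $i$ of stage $t$ if $\bar\theta\in[5t+i-1,5t+i]$. Endpoints belong to both adjacent phases.

A bit is *settled* if it is within $C\sqrt F\le1/8$ of $0$ or $1$. For the bus, this is required of $\bar c$ and all $c_k$, with the same rounded value. We call $\xi$ *halting* if it is in phase 2 of the test and the bus rounds to $1$.

**Lemma 7.** If $\delta$ is small enough and $F(\xi)\le2\delta$, the following hold.

(i) Each $(\theta_k,c_k)$ is within $C\sqrt F\le1/8$ of $(\bar\theta,\bar c)$, and $\omega=1$ near every $c_k$. Consequently, in phase $i$ all agents use the formulas of the same stage near $\xi$, with $r_l=1$ for $l<i$ and $r_l=0$ for $l>i$.

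(ii) All bits are settled, except possibly the target in phases 1–2 of an assignment. In phase 3, the owner has $|q-h|\le\sqrt F$.

(iii) In phases 1–4, let $k=k_t$. Near $\xi$, the functions $F_j,u_j$ with $j\neq k$ do not depend on $y_j$, and $u_k+\theta_k$ is constant.

*Proof.* (i) We have $\|y_k-\bar y\|\le\sqrt F$ and $\omega(c_k)\ge1-2\delta$. So all $y_k$ lie in the annulus $|c|\le4$, and their coordinates are close. At most two of the weights $o_k(\bar\theta)$ are nonzero, and they sum to one. Hence some agent has $o_k(\theta_k)\ge1/3$.

Before the cutoff, $F_k\ge o_k(W-W_0)(c_k)$. Also $W(x)\ge\frac14\mathrm{dist}(x,\{0,1\})^2$. Therefore this $c_k$, and with it all the others, is within $C\sqrt F$ of $[0,1]$. The last claim holds because each ramp varies only in the middle half of its phase.

(ii) Every bit has its term $W$ in some $F_k$ with coefficient at least $1/3$, except for the target of an assignment in phases 1–3. In phase 3 the owner's other two bits are settled, so $h\in\{0,1\}$, and $(q-h)^2\le F$.

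(iii) The first claim follows from V1. For the second, note that $\rho$ is locally constant at settled bits. An unsettled target does not affect $u_k$, by V2. In phase 3 we have $\rho(q)=h$, so the two potentials interpolated by $r_3$ are equal, again by V2. ∎

**Lemma 8.** For suitable $\delta$ and $\varepsilon_0$, there is an absolute constant $\sigma>0$ such that, whenever $F(\xi)\le2\delta$:

(i) if $F\ge\delta/4$, then $\|\nabla F\|\ge\sigma/\sqrt n$;

(ii) if $\xi$ is not halting, then $\|\nabla\Phi\|\ge\eta^3$.

*Proof.* **Phases 1–4.** Let $k=k_t$. Since $Q$ is invariant under a common translation of the $y_j$, Lemma 7(iii) gives

$$\|\nabla F_k\|\le C\sqrt n\|\nabla F\|,\qquad\|\nabla(F_k-\eta\theta_k)\|\le C\sqrt n\|\nabla\Phi\|.\tag{5}$$

The gradients on the left are taken in the coordinates $(\theta_k,c_k,z_k,s_k)$.

(i) Up to a shift of $\theta_k$, the function $F_k$ is one of a fixed finite family of $C^1$ semialgebraic functions, determined by the type of instruction. Each has finitely many critical values. Choose $\delta$ so that none lies in $(0,2\delta]$. If $F_k\ge\delta/8$, compactness bounds $\|\nabla F_k\|$ below by a positive absolute constant, and (5) applies.

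Otherwise $F-F_k\ge\delta/8$. Consider the displacement that takes each $y_j$ to $y_k$ and rounds the private bits of all agents $j\ne k$. Its norm is at most $C\sqrt n$. A settled bit $x$ with rounded value $\hat x$ satisfies

$$W'(x)(x-\hat x)\ge W(x).\tag{6}$$

The derivative of $Q$ along the displacement is $-2Q$. So the derivative of $F$ is at most $-(F-F_k)\le-\delta/8$, which proves (i).

(ii) Suppose $\|\nabla\Phi\|<\eta^3$. By (5),

$$\partial_\theta F_k\ge\eta/2,\qquad|\partial_qF_k|\le C\sqrt n\,\eta^3.$$

In phases 1 and 4 we have $\partial_\theta F_k\le0$, a contradiction. In phases 2 and 3, the part of $F_k$ depending on $q$ is

$$r_2(q-h)^2+\big[W(q)-e_t(1-r_3)W_0(q)\big].$$

The derivative of the bracket has the weak sign of $q-h$. In phase 2 of an assignment, this is because the bracket equals $W-W_0$. In the other non-halting cases, it is because $|q-h|\le1/8$. Hence $|\partial_qF_k|\ge2r_2|q-h|$.

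In phase 2, $\partial_\theta F_k=r_2'(q-h)^2$. Here $(\rho')^2\le C\rho$, since $\rho\ge0$ has bounded second derivative. In phase 3, $r_2=1$ and $\partial_\theta F_k\le C(q-h)^2$. In both cases,

$$\eta^2/4\le(\partial_\theta F_k)^2\le Cr_2|q-h|\le C\sqrt n\,\eta^3.$$

This is impossible for small $\varepsilon_0$, because $\sqrt n\,\eta\le\varepsilon_0$.

**Phase 5.** With $k=k_t$ and $k'=k_{t+1}$,

$$F=Q+\sum_j[W(z_j)+W(s_j)]+(1-r_5(\theta_k))W(c_k)+r_5(\theta_{k'})W(c_{k'}).$$

Obtain $\xi^*$ by rounding all private bits and moving every $y_j$ to the point with clock $\bar\theta$ and the rounded bus value. Each agent moves by at most $C\sqrt F$.

Each of the last two terms is a nonnegative $C^3$ function $f$ that vanishes at $\xi^*$. Taylor's formula therefore gives $\nabla f(\xi)^T(\xi-\xi^*)=2f(\xi)+O(F^{3/2})$. Combining this with (6) and $\nabla Q^T(\xi-\xi^*)=2Q$, we get $\nabla F^T(\xi-\xi^*)\ge F/2$ for small $\delta$. Thus

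$$F\le Cn\|\nabla F\|^2,\tag{7}$$

which proves (i).

For (ii), suppose $\|\nabla\Phi\|<\eta^3$. Then $\|\nabla F\|\le C\eta A$, and (7) yields $F\le C\varepsilon_0\eta$ and $A\sqrt F\le C\varepsilon_0$.

Let $\mathcal R=\sum_j\partial_{\theta_j}$. It generates a common rotation, so $\mathcal RQ=0$ and $|\mathcal RF|\le CF$. Locally,

$$u=\text{const}+(1-r_5(\theta_k))(\Lambda-\theta_k)+r_5(\theta_{k'})(\Lambda-\theta_{k'}),$$

where $\Lambda=T\alpha_{t+1}$ is constant and $|\Lambda|\le A$. Hence $|\mathcal Ru+1|\le CA|\theta_k-\theta_{k'}|\le CA\sqrt F$. For small $\varepsilon_0$ we obtain $\mathcal R\Phi\le-\eta/2$. This contradicts $|\mathcal R\Phi|\le C\sqrt n\,\eta^3$. ∎

### B. Proof of Theorem 2

By Lemma 5(i)–(ii), the component of $\mathcal G$ containing $\mathcal C(\mathbf x)$ is locally constant in $\mathbf x$. It is therefore the same for $\mathbf x$ and $\mathbf x'$. Each of these points is joined to that component by one feasible segment, and the edges of $\mathcal G$ are feasible segments. It remains to bound the diameters of the components of $\mathcal G$.

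**Proof of statement (a).** The graph has at most $N^I$ vertices.

**Proof of statement (b).** Order the grid points of each $\mathcal K_i$ by increasing $g_1^i$, breaking ties in a fixed way. For a vertex $\mathbf z$, let $\mathcal A_i(\mathbf z)$ be the set of positions that agent $i$ can reach in $\mathcal G$ while the others stay fixed. Call $\mathbf z$ *terminal* if each $\mathbf z_i$ is the first element of $\mathcal A_i(\mathbf z)$.

From a nonterminal vertex, some agent can reach an earlier position in at most $N$ steps. This can happen at most $IN$ times. So every vertex is within $IN^2$ steps of a terminal vertex.

We claim that the component of a terminal vertex $\mathbf z$ is contained in $\prod_i\mathcal A_i(\mathbf z)$. Let $\mathbf z'$ be a vertex in this product, and let $\mathbf z''$ be a neighbor obtained by moving agent $i$. For $l\ne i$ we have $g_1^l(\mathbf z_l)\le g_1^l(\mathbf z_l'')$, so

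$$g_1(\mathbf z_i'',\mathbf z_{-i})\le g_1(\mathbf z'')\le-\mu.$$

Thus $(\mathbf z_i'',\mathbf z_{-i})$ is deep. It is adjacent to $(\mathbf z_i',\mathbf z_{-i})$, so $\mathbf z_i''\in\mathcal A_i(\mathbf z)$. The claim follows by induction along paths.

If two terminal vertices share a component, then each precedes or equals the other in every block, so they coincide. Every component therefore has diameter at most $2IN^2$. ∎

### C. Proof of Theorem 3

Let $C_\Psi$ bound $|\Psi|+|\Psi_a|+|\Psi_b|+\|\nabla^2\Psi\|$ on the coordinator's box, and require $\eta C_\Psi\le\delta/300$. Put

$$V=\sum_k[(f_k-h_k)^2+(h_k-a)^2],\qquad H=\sum_k(h_k-a),\qquad G=V+2(a+R)H.$$

By (1), $g_1=G-\phi+\eta\Psi-U$ and $g_2=-H$. On $\mathcal X$ we have $0\le G\le3\delta$ and $a+R\ge2$. Therefore

$$|f_k-h_k|,\ |h_k-a|,\ |f_k-a|\le0.1,\qquad H\le\tfrac{3\delta}4,\qquad U\ge-\phi(a)-\tfrac\delta{300}.\tag{8}$$

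In particular, $b>-2\delta$, $|h_k|\le n+1.1$, and $1-|s_k|\ge0.9/M$.

We define a *contracting direction* at each feasible point. If $\big||a|-j\big|<1/2$ for some $j\in\{1,\dots,n\}$, set $v=f_j(s_j)$ and $\dot s_j=0$. If there is no such $j$, set $v=a$. For all remaining indices set $\dot s_k=(v-f_k)/f_k'$. Finally, set $\dot a=v-a$ and $\dot h_k=v-h_k$ for all $k$.

For the remaining indices, $\big||f_k|-k\big|\ge0.4$, so $|f_k'|\ge1$ by F2. Thus all entries of the direction are at most $0.2$ in absolute value, and

$$\dot V=-2V,\qquad\dot H=-H,\qquad|\dot a|\le0.1,\qquad\phi'(a)\dot a=0,\qquad|\dot\beta|\le\delta/20.\tag{9}$$

**Proof of statement (a).** By F1, conditions A1–A3 hold with $\kappa=O(M^2)$. For A4, complete the contracting direction with $\dot b=\delta-b$. By (8) and (9), $G+\dot G=-V+2\dot aH\le3\delta/20$. Hence

$$g_1+\dot g_1\le\tfrac{3\delta}{20}+\tfrac\delta{300}-\delta+\tfrac\delta4+\tfrac\delta{20}<-\tfrac\delta2,\qquad g_2+\dot g_2=0.$$

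On $\mathcal X$ we have $0<\partial g_1/\partial h_1<4R$. Adding $\delta/(16R)$ to $\dot h_1$ therefore makes both linearizations at most $-\delta/(16R)$.

The resulting displacement, scaled by $1/M$, stays in $\mathcal K$. At its endpoint both linearizations are at most $-\delta/(16RM)$. So A4 also holds with $\kappa=O(M^2)=O(I^2D^4)$.

**Proof of statement (b).** Let $\mathbf x$ be stationary. Then no direction allowed by the box has $\dot U<0$ and $\dot g_j\le0$ for all active $j$.

First, $g_1=0$, since otherwise we could decrease $b$. Next, $H=0$, since otherwise we could decrease $h_1$ and, at a small enough rate, $b$.

Now complete the contracting direction with $\dot b=\dot\beta-V$. The box allows this direction. Indeed, if $b=\delta$, then $V=U+\phi-\eta\Psi>\delta/2$, and so $\dot b<0$. By (9),

$$\dot U=-V,\qquad\dot g_2=0,\qquad\dot g_1=-V+\eta\dot\Psi.\tag{10}$$

Stationarity forces the first of the following bounds, and $g_1=0$ then gives the second:

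$$V\le\eta C_\Psi,\qquad|b-\beta+\phi|\le2\eta C_\Psi.\tag{11}$$

Consider next the direction (2), with $\dot h_k=\dot a$ and $\dot b=\dot\beta-\phi'\dot a$. It preserves $V$ and $H$. When $|a|>n+\frac12$, we have $\dot a>0$ by (8) and F3. Therefore

$$\dot U=-\phi'\dot a\le0,\qquad\dot g_2=0,\qquad\dot g_1=\eta\dot\Psi.$$

For this direction, $\dot\Psi$ is a continuous function on $\mathcal K$ that does not depend on $\eta$. By Lemma 6, it equals $-1$ wherever $V=0$ and $b=\beta-\phi$. By compactness, we can fix $\eta$ so small that $\dot\Psi<0$ wherever (11) holds.

Slightly decreasing $\dot b$ then gives $\dot U<0$ and $\dot g_1<0$. The box allows this direction unless $a=n+1$. Hence $a=n+1$.

At $a=n+1$ the contracting direction has $\dot a=0$, and $\Psi$ does not depend on $b$. So $\dot\Psi=0$ in (10), which forces $V=0$. This determines all $h_k$ and, by F3, all $s_k$. The equation $g_1=0$ determines $b$.

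There is thus at most one stationary point. The global minimizer is stationary, and Lemma 5(iv) shows that $\mathcal X$ is connected.

**Proof of statement (c).** Define $\mathbf x^0$ by $a=h_k=f_k(s_k)=-n-1$ and $b=\beta+\delta/300$. This point is feasible, with $U(\mathbf x^0)=\delta/300$. Since $U(\mathbf x^\star)=-\delta+\eta\Psi$, the gap is at least $\delta$.

By (8), feasible points with $a\le n+\frac12$ improve on $\mathbf x^0$ by at most $\delta/150$. A point closing 1% of the gap therefore has $a>n+\frac12$.

Consider a continuous feasible path from $\mathbf x^0$ to such a point. Call a time interval a *$k$-crossing* if, at its two endpoints, $a$ has opposite signs and $|a|\ge k+\frac12$. The whole path is an $n$-crossing.

During a $k$-crossing with $k\ge1$, the variable $s_k$ traverses $[-1/\xi_k,1/\xi_k]$, by (8) and F3. It therefore visits, in order, $D+1$ points at which $f_k$ alternates between $k$ and $-k$. By (8), these visits delimit $D$ consecutive $(k-1)$-crossings.

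By induction, the path contains $D^n$ zero-level crossings ($k=0$) with disjoint interiors. The altitude changes by at least one in each, which proves the length bound.

Each of these crossings contains a zero of $a$, and zeros in different crossings are separated by a time at which $a\ne0$. Since $a$ is affine on a segment, no segment contains two of these zeros. A polygonal path therefore has at least $D^n$ segments. ∎

### D. Proof of Theorem 4

We first establish three properties of instance (4), for any payload.

*Regularity.* Take $\varepsilon_0$ small enough that $\eta|u|\le\delta/4$. Put $\mathbf e=\bar y-y_0$ and $J=n(\|\bar y\|^2-\|y_0\|^2)$, so that $g_1=\Phi+J-b$. On $\mathcal X$ we have $\mathbf e\ge0$, and hence $J\ge2n\|\mathbf e\|$. Consequently,

$$F+J\le2\delta,\qquad\Phi+J\le b,\qquad b\ge-\delta/4.$$

In particular, Lemmas 7 and 8 apply at every feasible point.

Given $\mathbf x\in\mathcal X$, construct $\mathbf x'$ as follows. Move $\xi$ a distance $1/4$ along $-\nabla\Phi$, or leave it fixed if $\nabla\Phi=0$. Set $y_0'=\bar y'$, and choose any $b'\in[-\delta,\delta]$. All bits of $\mathbf x$, including the bus, are within $1/8$ of $[0,1]$, so $\mathbf x'\in\mathcal K$.

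Both linear constraints vanish at $\mathbf x'$. The linearization of $J$ there equals

$$n\big[\|\mathbf e\|^2+2\mathbf e^T(\bar y'-\bar y)\big]\le n\|\mathbf e\|\le J/2.$$

Therefore

$$\ell_1(\mathbf x';\mathbf x)\le\tfrac12(\Phi+b)-\tfrac14\|\nabla\Phi\|-b'.\tag{12}$$

Choose $b'=\delta$. If $\Phi\le\delta/2$, the right side is at most $-\delta/4$. Otherwise $F\ge\delta/4$, and Lemma 8(i) gives $\|\nabla\Phi\|\ge\sigma/(2\sqrt n)$ for small $\varepsilon_0$. In both cases $\ell_1\le-\sigma'/\sqrt n$, for an absolute constant $\sigma'\in(0,1)$.

Now lower both coordinates of $y_0'$ by $\sigma'/(16n^{3/2}T)$. This raises $\ell_1$ by at most $\sigma'/(2\sqrt n)$, and it gives the linear constraints a margin equal to the amount lowered. Thus A4 holds with $\kappa=O(n^{3/2}T)$. Conditions A1–A3 follow from the formulas, with the same bound.

*Nearly stationary points are halting.* In (12), choose $b'=b-\min\{\|\nabla\Phi\|/4,\delta/2\}$. Since $\Phi\le b$, this gives $\chi(\mathbf x)\ge\min\{\|\nabla\Phi\|/4,\delta/2\}$. By Lemma 8(ii),

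$$\chi(\mathbf x)<\eta^3/4\quad\Longrightarrow\quad\xi\text{ is halting}.\tag{13}$$

*Feasible paths follow the machine.* Let $\mathbf x^0$ have $b=\delta$ and all of $y_0,\dots,y_n$ at $(\theta,c)=(0,0)$. Let its private bits equal a chosen initial memory with counter $2^p-1$. Then $F=J=0$, so $\mathbf x^0$ is feasible.

Along a continuous feasible path from $\mathbf x^0$, lift $\bar\theta$ to a continuous real function $\hat\theta$ starting at $0$. When $\hat\theta\in[5i-3,5i+2]$ with $i\in\mathbb Z$, associate with the current point a machine configuration. Its next instruction is $i\bmod S$, and its memory consists of the rounded bits, with an unsettled bit rounded arbitrarily. Let $L$ be the number of instructions that the machine would complete from this configuration before the test at which it stops.

We claim that $i+L$ and the final memory are constant along the path. Within one interval, Lemma 7(ii) shows that the rounded memory can change only in a bit that the next instruction overwrites without reading. Such a change affects neither quantity.

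At a common endpoint $\hat\theta=5i+2$, the point is in phase 3, so the rounded target equals $h$. Instruction $i\bmod S$ then leaves the rounded memory unchanged and does not stop the machine. The two associated configurations are consecutive, and they give the same two quantities. Both quantities are thus locally constant, which proves the claim.

Initially $i=0$ and $L=S2^p-1$. At a halting point, $L=0$. Hence a halting point reached from $\mathbf x^0$ has

$$\hat\theta\ge5(S2^p-1),\tag{14}$$

and its bits are within $1/8$ of the machine's final memory.

**Proof of statement (a).** Take an empty payload and $n=p=I-1$. Then $S=3p+2$, so $\kappa=O(I^{5/2})$. Also $\eta^3/4>2^{-C_0I}$ for an absolute constant $C_0$.

By (13) and (14), on any feasible path from $\mathbf x^0$ to a point with $\chi\le2^{-C_0I}$, the mean $\bar y$ makes at least $2^p-1$ turns around $(T,T)$. Along one feasible segment, $\bar y$ moves on a segment that avoids $(T,T)$, so it makes less than half a turn. At least $2(2^p-1)\ge2^{I-1}$ segments are needed.

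**Proof of statement (b).** Given a Boolean circuit $\Gamma:\{0,1\}^p\to\{0,1\}^p$ and an input $w$, it is PSPACE-hard to determine the first bit of the iterate $\Gamma^{2^p}(w)$. To see this, let $\Gamma$ be the transition map of a polynomial-space Turing machine with absorbing final configurations, and let the first bit record acceptance.

Assign an agent $k>p$ to every input and gate of $\Gamma$, written with NAND gates. The operation $z_i\leftarrow\neg(z_j\wedge z_l)$ is performed by the assignments

$$c\leftarrow z_j;\qquad s_i\leftarrow c;\qquad c\leftarrow z_l;\qquad z_i\leftarrow\neg(c\wedge s_i).$$

Copying a bit takes two assignments. Let the payload evaluate $\Gamma$ and copy its outputs to its inputs, and initialize the inputs to $w$. The formulas (4) can be written in polynomial time, and $\kappa=O(n^{3/2}T)$ is polynomial.

By Lemma 5(iv), the component of $\mathbf x^0$ contains a stationary point. Every such point is halting by (13), and it is joined to $\mathbf x^0$ by a feasible path by Theorem 2. Its bits are therefore within $1/8$ of the final memory, which contains $\Gamma^{2^p}(w)$. Rounding any point within distance $1/4$ of it recovers the answer. ∎

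## References

[1] G. Scutari, F. Facchinei, L. Lampariello, and P. Song, "Parallel and distributed methods for nonconvex optimization—Part I: Theory," arXiv:1410.4754.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[3] "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206.

[4] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," arXiv:1804.02729.

[5] S. Gratton and Ph. L. Toint, "Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: A simple proof," arXiv:2601.15970.

[6] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optim. Methods Softw.*, 2013.

[7] J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn, and A. Winslow, "Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect," arXiv:1805.04055.

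[8] B. R. Marks and G. P. Wright, "A general inner approximation algorithm for nonconvex mathematical programs," *Oper. Res.*, 1978.

[9] A. Beck, A. Ben-Tal, and L. Tetruashvili, "A sequential parametric convex approximation method with applications to nonconvex truss topology design problems," *J. Global Optim.*, 2010.

[10] F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari, "Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity," *Math. Oper. Res.*, 2021.

[11] J. E. Goodman, J. Pach, and C. K. Yap, "Mountain climbing, ladder moving, and the ring-width of a polygon," *Amer. Math. Monthly*, 1989.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[13] R. Landauer, "Irreversibility and heat generation in the computing process," *IBM J. Res. Dev.*, 1961.

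[14] H. R. Lewis and C. H. Papadimitriou, "Symmetric space-bounded computation," *Theoret. Comput. Sci.*, 1982.

[15] J. Fearnley and R. Savani, "The complexity of the simplex method," in *Proc. STOC*, 2015.
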